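\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\usepackage{natbib}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{How little p-hacking defeats learning?\\ An integral test and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Wang2024} shows that if p-hacking adds a constant to the success probability of every project, then fast-growing rewards for information prevent a field from learning the true theory. We find how far this hypothesis can be weakened. We keep Wang's model, add a mild tail condition, and let the intensity vary with the project and the history. Suppose the payoff $P$ makes researchers attack every strong consensus and never select the uninformative project. Let $\rho(l)$, assumed nonincreasing, be the rate of hacked refutations of strength $l$, divided by the rate of honest ones were the theory false. Learning has probability one if $\int^\infty\rho(e^I\log P(I))\,dI$ converges and probability zero otherwise. In particular, such payoffs withstand any fixed number of concealed attempts. In one field, a single concealed retry makes every bounded payoff lead to the false theory, so Wang's ranking of incentives is reversed. We also prove lower bounds that hold for all payoff functions. None guarantees learning in both states when the intensity may be a fixed fraction, above an explicit threshold, of the larger honest success probability. With polynomial tails, any payoff that withstands large multiplicative p-hacking learns only polynomially fast in the worst case, and we find the best exponent.
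\end{abstract}

\section{Introduction}
P-hacking is widespread \citep{Head2015}, but a distorted paper need not produce a distorted consensus. To study the long run, \citet{Wang2024} considers researchers who are paid for the information in their successful projects, and readers who take each result at face value. The finding is that slowly growing payoffs tolerate a little p-hacking, while fast-growing payoffs tolerate none.

That finding assumes that p-hacking adds the same constant $\varepsilon$ to the success probability of every project. The assumption matters most where fast-growing payoffs send researchers, namely to projects that would almost never succeed honestly. There a constant is enormous. A researcher who tries $k$ times and reports the best outcome multiplies the success probability by at most $k$, and the resampling model of \citet{MM} also yields a bounded multiplier. How much p-hacking does the negative result need? And how much can the best payoff function tolerate?

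We answer these questions by letting the intensity depend on the project and the history. Theory $A$ is true. A success of project $l$ is read as a likelihood ratio $l$ in favor of theory $B$, and would honestly occur with probability $p_B(l)$ if $B$ were true. For large $l$ we write the intensity as $\rho(l)p_B(l)$ with $\rho$ nonincreasing. We call a payoff function $P$ \emph{steep} if it makes researchers go contrarian at both extremes of belief and never select the uninformative project. Throughout, we exclude success probabilities with extremely thin or extremely thick tails.

Under a steep payoff, the truth is learned with probability one or zero according as
\begin{equation}\label{test}
J(P,\rho)=\int^{\infty}\rho\big(e^{I}\log P(I)\big)\,dI
\end{equation}
is finite or infinite. This has three consequences. First, every steep payoff withstands $k$ concealed attempts, for every $k$, even in fields where all bounded payoffs lead to the false theory. Second, learning is not monotone in incentives: against the same p-hacking, slow payoffs can succeed, faster ones fail, and still faster ones succeed again. Third, a drift of beliefs toward the truth is neither necessary nor sufficient for learning.

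We then prove two lower bounds that apply to every payoff function. Let $l_A$ be the project most likely to succeed under $A$, which Wang takes to be near $1$. If the intensity may be a fraction $\eta>|l_A-1|$ of the larger honest success probability, no payoff guarantees learning in both states. A fraction that vanishes at extreme projects, even like the reciprocal of an iterated logarithm, can be tolerated. Robustness also costs speed. If $p_B(l)=l^{-\beta+o(1)}$, then under a payoff that withstands large multipliers, the weight on the false theory at date $t$ cannot be guaranteed to fall faster than $t^{-1/\beta+o(1)}$. An exponential payoff attains this rate when both tails are polynomial.

Here is the reason for \eqref{test}. Under a steep payoff, a consensus on $A$ grows through failed attacks, and one successful attack overturns it. A failed attack adds log odds of order $p_B(l)$, while the chance of a hacked success is of order $\rho(l)p_B(l)$. So each unit of log odds is bought at a risk of order $\rho(l)$, and the consensus can survive only if these risks have a finite total. The main work is to show that at log odds $x$ the researcher chooses $l\approx e^x\log P(x)$, up to a rescaling of $x$. Stronger incentives lead to more demanding tests, which are relatively harder to hack when $\rho$ decreases.

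Our contributions are the test and the lower bounds. The closest work is \citet{Wang2024}, whose constant intensity falls under the case of constant $\rho$. \citet{Nissen2016} show that inflated false positive rates can canonize false claims when the experiment is fixed, and \citet{CPX2026} study how redrawing affects the bias of published estimates. \citet{FII2023} show that slow learning can be fragile to small mis-specification, and explain why comparisons based on KL-divergence need refining when signals are endogenous. Our probabilistic method comes from social learning, where one follows the path on which a herd is never broken \citep{HMT2018,RV2019}. \citet{Arieli2024} use it under mis-specification and characterize learning by the exponents of exogenous signal tails. Here the strength of the evidence is chosen by researchers, and the criterion is stated in terms of their payoff.

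Section \ref{model} sets up the model and section \ref{solution} states the results. Section \ref{size} locates the optimal project, and section \ref{conclusion} concludes. Proofs are in the appendices.

\section{Model}\label{model}
Apart from the form of p-hacking and assumption \ref{tails}, the model is that of \citet{Wang2024}. The state is $\theta\in\{A,B\}$. The public belief in $A$ is $u_t$, with an arbitrary prior $u_0\in(0,1)$, and $\lambda_t=\log\frac{1-u_t}{u_t}$. In each period a researcher arrives with probability $p\in(0,1)$. Project $l\in(0,\infty)$ has honest success probability $p_\theta(l)\in(0,1)$, where $p_B(l)=lp_A(l)$. The information in a success is the KL-divergence of the posterior from the prior,
\[
I(u,l)=\frac{(1-u)l\log l}{u+(1-u)l}-\log\big(u+(1-u)l\big).
\]
The researcher does not anticipate p-hacking and maximizes
\[
EP(u,l)=P(I(u,l))\,\big[up_A(l)+(1-u)p_B(l)\big].
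\]
We write $l^*(u)$ for the set of maximizers. A commonly known tie-breaking rule selects $l_t\in l^*(u_t)$. Readers ignore p-hacking, so
\begin{equation}\label{update}
\lambda_{t+1}-\lambda_t=
\begin{cases}
\log l_t&\text{after a success,}\\[2pt]
\log\dfrac{1-pp_B(l_t)}{1-pp_A(l_t)}&\text{otherwise (a failure).}
\end{cases}
\end{equation}

The first assumption collects Wang's conditions. L-functions are recalled in appendix \ref{hardy}.
\begin{assumption}\label{basic}
Each $p_\theta$ is continuously differentiable and vanishes at $0$ and $\infty$. Its derivative is positive below a peak $l_\theta\neq1$ and negative above it. The payoff function $P$ is continuously differentiable and strictly increasing, with $P(0)=c>0$. Each of $P(I)$, $p_\theta(l)$ and $p_\theta(1/l)$ is asymptotic at infinity to an L-function.
\end{assumption}
The second is new. It allows polynomial, log-normal and exponential tails, among others.
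\begin{assumption}\label{tails}
For some $K\geq1$ and all large $l$, both $p_B(l)$ and $p_A(1/l)$ lie between $\exp(-l^K)$ and $(\log l)^{-1/K}$.
\end{assumption}
Both assumptions are maintained throughout. They are preserved when we exchange $A$ and $B$ and replace $(l,\lambda)$ by $(1/l,-\lambda)$, so every result has a mirror image.

A \emph{hacking rule} in state $\theta$ assigns to each history an intensity $\varepsilon_t\in[0,1-p_\theta(l_t)]$. A success then occurs with probability
\[
\pi_t=p\,\big(p_\theta(l_t)+\varepsilon_t\big).
\]
Wang's rule is $\varepsilon_t=\varepsilon$. The \emph{best-of-$k$} rule is $p_\theta(l_t)+\varepsilon_t=1-(1-p_\theta(l_t))^k$. Learning is \emph{complete} if $\lambda_t\to-\infty$ in state $A$, or $\lambda_t\to+\infty$ in state $B$.

The correspondence $l^*$ is nonempty, compact-valued and upper hemicontinuous \citep[Proposition 3.2 and Corollary 3.3]{Wang2024}. Hence the projects that are optimal on a compact set of beliefs form a compact subset of $(0,\infty)$. We give names to Wang's two regimes.
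\begin{definition}
A payoff function is \emph{non-stalling} if $1\notin l^*(u)$ for all $u$. A non-stalling payoff is \emph{flat} if $\bigcup_u l^*(u)$ is bounded away from $0$ and $\infty$. It is \emph{steep} if
\begin{equation}\label{contr}
\lim_{u\to1}\min l^*(u)=\infty\quad\text{and}\quad\lim_{u\to0}\max l^*(u)=0 .
\end{equation}
\end{definition}
We require non-stalling because project $1$ leaves the belief unchanged, so learning can stop even without p-hacking, as in \citet{McLennan1984}. The requirement does not restrict the growth rate of an unbounded payoff.
\begin{lemma}\label{classes}
\begin{enumerate}
\item If $l_A>1$, every payoff is non-stalling. In any field, $P(I)+b(1-e^{-I})$ and $ce^{bI}$ are non-stalling for all large $b$.
\item A bounded non-stalling payoff is flat.
\item A non-stalling payoff is steep if $P(I)\min\{p_A(e^{2I}),p_B(e^{-2I})\}\to\infty$. This holds in particular if $P(I)\geq\exp(e^{3KI})$ for large $I$.
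\end{enumerate}
\end{lemma}

\section{Model Solution}\label{solution}
We begin with flat payoffs, which serve as a benchmark. Let $A$ be true and let $\varepsilon_t=\varepsilon(l_t)$ depend only on the project. The expected change of $\lambda_t$ under project $l$ is
\begin{equation}\label{drift}
\mu(l)=\pi(l)\log l+(1-\pi(l))\log\frac{1-pp_B(l)}{1-pp_A(l)},\qquad \pi(l)=p\,\big(p_A(l)+\varepsilon(l)\big).
\end{equation}
Under a flat payoff, researchers choose projects close to $l_A$ or $l_B$ at extreme beliefs. The drift at these two projects then governs learning, in the manner familiar from \citet{BH2021}.
\begin{proposition}\label{flat}
Let $A$ be true, $P$ be flat, and $\varepsilon_t=\varepsilon(l_t)$ with $\varepsilon$ continuous. If $\mu(l_A)$ and $\mu(l_B)$ are both negative, then $\lambda_t\to-\infty$ a.s. If both are positive, then $\lambda_t\to+\infty$ a.s.
\end{proposition}

Under a steep payoff only the hacking of extreme projects matters. This is our main result.
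\begin{theorem}\label{main}
Let $A$ be true and $P$ be steep. Let $\rho$ be positive and nonincreasing on a half line $[M,\infty)$, and define $J(P,\rho)$ by \eqref{test}.
\begin{enumerate}
\item Suppose $J(P,\rho)<\infty$. Under every hacking rule with $\varepsilon_t\leq\rho(l_t)p_B(l_t)$ whenever $l_t\geq M$, learning is complete a.s.
\item Suppose $J(P,\rho)=\infty$. Under every hacking rule with $\varepsilon_t\geq\rho(l_t)p_B(l_t)$ whenever $l_t\geq M$, $\lambda_t$ changes sign infinitely often a.s. So learning is complete with probability $0$.
\end{enumerate}
\end{theorem}
The proof is in appendix \ref{conv}. Part 1 has no smallness condition: projects below $M$ may be hacked without restriction, and multiplying $\rho$ by a constant changes nothing.

Write $\log_n$ and $\exp_n$ for the $n$-fold iterated logarithm and exponential. Evaluating \eqref{test} gives the following.
\begin{corollary}\label{regimes}
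Let $A$ be true and $\varepsilon_t=\rho(l_t)p_B(l_t)$ whenever $l_t\geq M$, with $\rho$ as above.
\begin{enumerate}
\item If $\int^\infty\rho(l)\,dl/l<\infty$, learning is complete a.s.\ under every steep payoff.
\item If $\int^\infty\rho(l)\,dl/l=\infty$, learning fails a.s.\ under every steep payoff with $\log\log P(I)=O(I)$.
\item If $\rho(l)\leq1/\log_n l$ for large $l$, learning is complete a.s.\ under every steep payoff with $P(I)\geq\exp_{n+1}(I^2)$ for large $I$.
\item If $\inf\rho>0$, learning fails a.s.\ under every steep payoff.
\end{enumerate}
\end{corollary}
By lemma \ref{classes}, the payoffs in parts 2 and 3 exist in every field. So for steep payoffs of at most doubly exponential growth, Wang's constant intensity can be lowered to $p_B(l)/\log l$, but not to $p_B(l)/(\log l)^{a}$ for any $a>1$.\footnote{If hacking multiplies $p_A(l)$ by $k(l)$, the condition in part 1 reads $\int^\infty k(l)l^{-2}dl<\infty$. The same integral characterizes the calibrators of \citet[Theorem 4]{SSVV2011}, who correct the reported evidence. Our readers make no correction.}

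The best-of-$k$ rule has $\varepsilon_t\leq(k/l_t)p_B(l_t)$ in state $A$, which is far below this boundary. Under this rule the roles of slow and fast payoffs can be exchanged.
\begin{corollary}\label{reverse}
Consider the best-of-$k$ rule.
\begin{enumerate}
\item For every $k$, every steep payoff makes learning complete a.s.\ in both states.
\item Let $A$ be true and $l_A>1$. Suppose $1-(1-p_A(l))^k\geq p_B(l)$ for $l\in\{l_A,l_B\}$, as holds for all large $k$. Then under every bounded payoff, beliefs converge a.s.\ to the false theory.
\end{enumerate}
\end{corollary}

One field illustrates the reversal and the other two consequences announced in the introduction.
\begin{example}\label{ex}
Let $A$ be true and $p_A(l)=\frac14\exp(-5(\log l-0.1)^2)$. Let $P_0$ be any bounded payoff, $P_1(I)=c\exp(I^3)$ and $P_2(I)=c\exp(e^{I^3}-1)$. The following hold a.s., for every sufficiently small $\delta>0$.
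\begin{enumerate}
\item Under best-of-$2$, beliefs converge to $B$ under $P_0$, and to $A$ under $P_1$ and $P_2$.
\item Let $\varepsilon(l)=\delta p_B(l)/\sqrt{\log(e+l)}$. Learning is complete under $P_0$, fails under $P_1$, and is complete under $P_2$. Yet under $P_2$ the drift is positive at every sufficiently negative $\lambda_t$.
\item Let $\varepsilon(l)=\delta p_B(l)/\log(e+l)$. Under $P_1$ the drift is strictly negative at every belief, yet learning fails.
\end{enumerate}
\end{example}
In part 2, any project chosen near the truth under $P_2$ would lead to the false theory if it were repeated forever. In part 3, any chosen project would lead to the truth if repeated forever. Thus the criterion of \citet{Berk1966}, applied project by project, errs in both directions.

Could a payoff that is neither flat nor steep do better? Whoever sets the payoff does not know the state, so we ask for learning in both states.
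\begin{theorem}\label{lower}
Fix any prior and any payoff function.
\begin{enumerate}
\item Let $\eta>|l_A-1|$. In some state, under some hacking rule with
\[
\varepsilon_t\leq\eta\max\{p_A(l_t),p_B(l_t)\},
\]
learning fails with positive probability.
\item Let $k>\max\{l_A,1/l_A\}$. Suppose learning is complete a.s., in both states, under every rule with $p_\theta(l_t)+\varepsilon_t\leq kp_\theta(l_t)$. Then in state $A$, under one such rule,
\begin{equation}\label{slow}
\sum_t p_B\big(e^{-\lambda_t}\big)=\infty\quad\text{a.s.}
\end{equation}
If $l_A<1$, this rule can be taken to be $\varepsilon_t=0$. If $p_B(l)=l^{-\beta+o(1)}$ as $l\to\infty$ with $\beta>0$, then \eqref{slow} gives $\liminf_t|\lambda_t|/\log t\leq1/\beta$.
\end{enumerate}
\end{theorem}
The idea is that a little hacking makes projects near $l_A$ equally likely to succeed in the two states. Only contrarian projects can then tell the states apart, and these become very slow at extreme beliefs. Appendix \ref{lowerproof} has the proof.

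Part 1 complements corollary \ref{regimes}. If $\eta$ is replaced at extreme projects by $1/\log_n(\max\{l,1/l\})$, for any fixed $n$, then theorem \ref{main} and its mirror image supply a payoff that works in both states. The exponent in part 2 is exact.
\begin{proposition}\label{rate}
Suppose $p_B(l)=l^{-\beta+o(1)}$ with $\beta>0$, and $p_A(1/l)\geq l^{-O(1)}$, as $l\to\infty$. Let $P(I)=ce^{bI}$ with $b$ large enough. For every $k$ and every rule with $p_\theta(l_t)+\varepsilon_t\leq kp_\theta(l_t)$, learning is complete a.s.\ in both states. In state $A$, $|\lambda_t|/\log t\to1/\beta$ a.s.
\end{proposition}

\section{Size of $l^*$}\label{size}
The results above need more than the fact that $l^*$ diverges. Write $\lambda=-x$ and $l=e^s$, so that a success moves the log odds to $s-x$. \citet[Lemma 4.1]{Wang2024} shows that bounded optimal projects converge to $l_A$ as $x\to\infty$. We show that the only alternative is a project strong enough to reverse the consensus.
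\begin{proposition}\label{overturn}
Let $P$ be any payoff function and $N$ any neighborhood of $l_A$. For all large $x$, every optimal project $e^s$ either lies in $N$ or has $s>x$.
\end{proposition}
If $s$ is large but below $x$, raising it by one increases the information by at least a quarter. A payoff that made the project worth choosing grows fast enough to make this step profitable. The proposition plays the role of the overturning principle in social learning \citep{SS2000}.

Next we locate the project. For large $x$ let
\[
\sigma(x)=x+\log\log P(x),
\]
so that the integrand of \eqref{test} is $\rho(e^{\sigma(I)})$.
\begin{proposition}\label{locate}
If $P$ is steep, there is $C\geq1$ such that, for all large $x$, every optimal project $e^s$ satisfies
\[
\sigma(x/C)\leq s\leq\sigma(Cx).
\]
\end{proposition}
Beyond $s=x$, the information falls short of its supremum by roughly $se^{x-s}$. The researcher keeps raising $s$ while this shortfall still matters to the payoff, which lasts until $e^{s-x}$ reaches roughly $\log P(x)$. The shape of the field enters only through $C$, and $C$ does not affect the convergence of \eqref{test}. Both propositions are proved in appendix \ref{other}.

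\section{Conclusion}\label{conclusion}
Whether strong rewards for information harm learning depends on how p-hacking scales with the strength of a claim. If any claim can be produced with a fixed probability, steep payoffs prevent learning. If p-hacking consists of a bounded number of concealed attempts, steep payoffs guarantee learning, although they slow it down. The integral \eqref{test} marks the boundary between these cases.

Some questions remain. Our rules may respond to the history in any way, but the bound $\rho$ is exogenous and researchers do not anticipate their own hacking. If larger rewards buy more attempts, $\rho$ will itself depend on $P$. We also do not characterize learning under payoffs that are neither flat nor steep, for which we have only theorem \ref{lower}.

\newpage
\appendix
\section{Facts about L-functions}\label{hardy}
L-functions are the real functions on a half line built from constants and the variable by finitely many algebraic operations, logarithms and exponentials. The class is closed under differentiation. By the theorem of \citet{Hardy1910}, each L-function is eventually monotone, and so has a limit in $[-\infty,\infty]$. We use two consequences.
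\begin{enumerate}
\item[(H1)] If $f,g$ are L-functions and $g\to\infty$, then $\lim f'/g'=\lim f/g$. The first limit exists, so this is l'H\^opital's rule.
\item[(H2)] If $f$ is asymptotic to an L-function with limit in $(0,\infty]$, then $f(a)\leq2f(b)$ whenever $b\geq a$ and $a$ is large.
\end{enumerate}
By assumption \ref{basic} there are L-functions $G$, $\Phi$ and $\Psi(s)=\Phi(s)-s$ with
\[
\log P(I)=G(I)+o(1),\quad -\log p_A(e^s)=\Phi(s)+o(1),\quad -\log p_B(e^s)=\Psi(s)+o(1).
\]
Assumption \ref{tails} and (H1) give $\Phi(s)\geq s$ for large $s$, and
\[
\kappa:=\lim\frac{\log\Phi(s)}{s}=\lim\frac{\Phi'(s)}{\Phi(s)}\in[0,K],\qquad \lim s\Psi'(s)=\lim\frac{\Psi(s)}{\log s}\geq\frac1K.
\]
Integrating,
\begin{equation}\label{ratios}
\frac{\Phi(s+1)}{\Phi(s)}\to e^\kappa,\qquad \limsup_{s\to\infty}\frac{p_B(e^{2s})}{p_B(e^s)}\leq2^{-1/K}.
\end{equation}
In the same way, if $G(I)\geq I$ for arbitrarily large $I$, then
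\begin{equation}\label{gamma}
\gamma:=\lim\frac{\log G(I)}{\log I}=\lim\frac{IG'(I)}{G(I)}\in[1,\infty],\qquad \frac{G(5I/4)}{G(I)}\to(5/4)^\gamma .
\end{equation}

\section{Almost sure convergence}\label{conv}
This appendix and the next use propositions \ref{overturn} and \ref{locate}, whose proofs do not involve the belief process. Let $H=\{\lambda_t\to-\infty\}$, and let $\mathcal F_t$ be generated by the outcomes before period $t$. The martingale results we use are in \citet[Chapter 4]{Durrett2019}.

\subsection{From extreme beliefs to all beliefs}
\begin{lemma}\label{global}
Let $P$ be non-stalling and $R>0$. Fix any state and hacking rule.
\begin{enumerate}
\item After any history, $\lambda_t$ a.s.\ leaves $[-R,R]$.
\item Suppose $H$ has conditional probability at least $1/2$ after every history with $\lambda_t<-R$. Suppose also that after every history with $\lambda_t>R$, the belief a.s.\ returns to $(-\infty,R]$. Then $\Pr(H)=1$. The same holds with $-\lambda_t$ in place of $\lambda_t$ throughout.
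\end{enumerate}
\end{lemma}
\begin{proof}
The projects chosen while $|\lambda_t|\leq R$ lie in a compact subset of $(0,\infty)\setminus\{1\}$. On this set the two steps in \eqref{update} have opposite signs and sizes bounded away from $0$. Their probabilities are also bounded away from $0$, because $pp_\theta(l_t)\leq\pi_t\leq p$. So there are $n$ and $\chi>0$ such that, from anywhere in $[-R,R]$, the belief falls below $-R$ within $n$ periods with probability at least $\chi$. This gives part 1.

Under the hypotheses of part 2, it follows that $\Pr(H|\mathcal F_t)\geq\chi/2$ after every history. By L\'evy's zero-one law, $\Pr(H|\mathcal F_t)$ converges a.s.\ to the indicator of $H$. Hence $\Pr(H)=1$. The argument for $-\lambda_t$ is identical.
\end{proof}

\begin{proof}[Proof of proposition \ref{flat}]
Suppose both drifts are negative. As $P$ is flat, the steps of $\lambda_t$ are bounded in size by some $d$. By proposition \ref{overturn} and its mirror image, the chosen project tends to $l_A$ as $\lambda\to-\infty$ and to $l_B$ as $\lambda\to+\infty$. So the drift is at most some $-\nu<0$ outside some interval $[-R,R]$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, a small $a>0$ gives
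\[
E\big[e^{a(\lambda_{t+1}-\lambda_t)}\,\big|\,\mathcal F_t\big]\leq\zeta:=1-a\nu+a^2d^2<1\quad\text{when }|\lambda_t|>R.
\]
From $\lambda_t>R$, the probability of staying above $R$ for $n$ more periods is at most $\zeta^ne^{a(\lambda_t-R)}$, which tends to $0$.

Now start from $\lambda_t<-R-1/a$, and let $\tau$ be the next time the belief is at least $-R$. The stopped process $e^{a\lambda}$ is a nonnegative supermartingale, so $\Pr(\tau<\infty|\mathcal F_t)\leq1/e$. The sum $\sum_{t\leq n<\tau}e^{a\lambda_n}$ has conditional expectation at most $e^{a\lambda_t}/(1-\zeta)$, so $H$ holds a.s.\ on $\{\tau=\infty\}$. Apply lemma \ref{global} with radius $R+1/a$. If both drifts are positive, apply the same argument to $-\lambda_t$.
\end{proof}

\subsection{Proof of theorem \ref{main}}
Put $D=p/(1-p)$. Take $R$ so large that at every $\lambda=-x<-R$ the optimal projects satisfy proposition \ref{locate} and $l>e^x\geq\max\{2,M\}$, and at every $\lambda=x>R$ they satisfy $l<e^{-x}\leq1/2$. This is possible by \eqref{contr}, proposition \ref{overturn} and its mirror image. Outside $[-R,R]$, every success then reverses the sign of $\lambda_t$.

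\emph{Step 1: the run of failures.} Fix a history with belief $-y_0<-R$, and follow the continuation on which every project fails. Along it the beliefs $-y_n$, the projects $l_n$ and the success probabilities $\pi_n$ are deterministic. By \eqref{update},
\[
y_{n+1}-y_n=\int_{pp_A(l_n)}^{pp_B(l_n)}\frac{dz}{1-z}.
\]
As $l_n\geq2$, this gives
\begin{equation}\label{steps}
\frac p2\,p_B(l_n)\leq y_{n+1}-y_n\leq Dp_B(l_n)\leq D .
\end{equation}
If $y_n$ were bounded, the $l_n$ would stay in a compact set and the steps would be bounded away from $0$, which is impossible. So $y_n\to\infty$.

For any nonincreasing $f\geq0$ on $[y_0-D,\infty)$,
\[
\int_{y_n}^{y_{n+1}}f\ \leq\ f(y_n)(y_{n+1}-y_n)\ \leq\ \int_{y_n-D}^{y_{n+1}-D}f .
\]
Summing over $n$ and using \eqref{steps},
\begin{equation}\label{sumint}
\frac1D\int_{y_0}^\infty f\ \leq\ \sum_n f(y_n)p_B(l_n)\ \leq\ \frac2p\int_{y_0-D}^\infty f .
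\end{equation}
The run lasts forever with probability $Q=\prod_n(1-\pi_n)$. Since $\pi_n\leq p$,
\begin{equation}\label{Q}
\exp\Big(-\frac1{1-p}\sum_n\pi_n\Big)\leq Q\leq\exp\Big(-\sum_n\pi_n\Big).
\end{equation}

\emph{Step 2: a false consensus is always overturned.} Step 1 is valid in either state. In state $B$, every hacking rule has $\pi_n\geq pp_B(l_n)$. Taking $f=1$ in \eqref{sumint} gives $Q=0$. By the mirror image, in state $A$, after any history with $\lambda_t>R$, the belief a.s.\ jumps to a negative value at a later date.

\emph{Step 3: part 1.} Let $f(y)=e^{-y}+\rho(e^{\sigma(y/C)})$, which is defined and nonincreasing for large $y$. We have $p_A(l_n)=p_B(l_n)/l_n\leq e^{-y_n}p_B(l_n)$ and $l_n\geq e^{\sigma(y_n/C)}$. Hence $\pi_n\leq pf(y_n)p_B(l_n)$. Since $J(P,\rho)<\infty$, $f$ is integrable at infinity. By \eqref{sumint} and \eqref{Q}, we can enlarge $R$ so that $Q\geq1/2$ after every history with $\lambda_t<-R$. A run that lasts forever lies in $H$. Step 2 and lemma \ref{global} now give $\Pr(H)=1$.

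\emph{Step 4: part 2.} Let $f(y)=\rho(e^{\sigma(Cy)})$. Since $l_n\leq e^{\sigma(Cy_n)}$, we have $\pi_n\geq pf(y_n)p_B(l_n)$. Since $J(P,\rho)=\infty$, \eqref{sumint} and \eqref{Q} give $Q=0$. So from $\lambda_t<-R$ the belief a.s.\ jumps to a positive value at a later date. Together with step 2 and part 1 of lemma \ref{global}, this shows that every history is a.s.\ followed by another change of sign. \ \rule{0.5em}{0.5em}

\section{Proof of theorem \ref{lower}}\label{lowerproof}
Choose a bounded neighborhood $N$ of $l_A$ on which $|l-1|<\eta$ (for part 1) or $\max\{l,1/l\}<k$ (for part 2). Let $\xi=\eta$ for part 1 and $\xi=0$ for part 2. Choose $M>\max\{\sup N,l_B,1\}$ such that $p_A+\xi p_B\leq1$ on $[M,\infty)$. Define rules in the two states by
\[
\varepsilon^A(l)=\begin{cases}(p_B(l)-p_A(l))^+&l\in N,\\ \xi p_B(l)&l\geq M,\\ 0&\text{otherwise,}\end{cases}
\qquad
\varepsilon^B(l)=\begin{cases}(p_A(l)-p_B(l))^+&l\in N,\\ 0&\text{otherwise.}\end{cases}
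\]
They obey the required bounds. A project in $N$ succeeds with probability $p\max\{p_A(l),p_B(l)\}$ in both states. In part 2 with $l_A<1$, take $N\subset(0,1)$, so that $\varepsilon^A=0$.

Let $\Pr_A$ and $\Pr_B$ be the resulting laws of the outcome sequence. Suppose learning is a.s.\ complete under both, so that $\Pr_A(H)=1$ and $\Pr_B(H)=0$. Let $Z_t>0$ be the likelihood ratio of $\Pr_B$ to $\Pr_A$ on $\mathcal F_t$. Under $\Pr_A$ it converges a.s.\ to the density $Z_\infty$ of the absolutely continuous part of $\Pr_B$. Thus $\int_HZ_\infty\,d\Pr_A\leq\Pr_B(H)=0$, and $Z_\infty=0$ a.s.\ under $\Pr_A$.

Take $R\geq\log M$ such that proposition \ref{overturn} applies to $N$ for all $x\geq R$. Call period $t$ an \emph{attack} if $\lambda_t\leq-R$ and $l_t>e^{-\lambda_t}$. On $H$, every late period either has $l_t\in N$ or is an attack. A successful attack makes the belief positive, so on $H$ every late attack fails. A period with $l_t\in N$ leaves $Z_t$ unchanged. A failed attack multiplies it by at least $1-pp_B(l_t)$. Since $Z_t\to0$,
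\begin{equation}\label{attacks}
\sum_{t\text{ an attack}}p_B(l_t)=\infty\quad\text{a.s.\ in state }A.
\end{equation}

In part 1, an attack succeeds in state $A$ with conditional probability at least $p\eta p_B(l_t)$. By L\'evy's conditional Borel--Cantelli lemma, adapted events whose conditional probabilities have an infinite sum occur infinitely often a.s. So \eqref{attacks} yields infinitely many successful attacks, contradicting $\Pr_A(H)=1$.

In part 2, an attack has $l_t>e^{-\lambda_t}>l_B$, and hence $p_B(l_t)\leq p_B(e^{-\lambda_t})$. So \eqref{attacks} implies \eqref{slow}. Finally, let $p_B(l)=l^{-\beta+o(1)}$. On a path in $H$ with $\liminf|\lambda_t|/\log t>1/\beta$, the terms of \eqref{slow} are eventually below $t^{-a}$ for some $a>1$. Such paths therefore have probability $0$. \ \rule{0.5em}{0.5em}

\section{Other omitted proofs}\label{other}
\subsection{Proofs for section \ref{size}}
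Let $u=1/(1+e^{-x})$ and $l=e^s$. After a success the weight on $B$ is $q=e^{s-x}/(1+e^{s-x})$. Direct computation gives
\begin{equation}\label{Iform}
I=qs-\log(u+(1-u)l),\qquad\frac{\partial I}{\partial s}=sq(1-q).
\end{equation}
So $I\leq-\log u$ for $s\leq0$. For $s\geq0$, $I$ increases to $m=-\log(1-u)=\log(1+e^x)$, and
\begin{equation}\label{Ibounds}
qx-\log2\leq I\leq qs,\qquad 0<m-I\leq(s+1)e^{x-s}.
\end{equation}
The first inequality holds because $I$ equals $qm-(1-q)\log u$ minus the entropy of $(q,1-q)$. The last follows by integrating \eqref{Iform} with $q(1-q)\leq e^{x-s}$. In particular, as $x\to\infty$, $I\to0$ uniformly over any set of projects that is bounded above.

The expected payoff can be written in two ways:
\begin{equation}\label{EPform}
EP=P(I)\,u\,p_A(e^s)(1+e^{s-x})=P(I)\,e^{-m}\,p_B(e^s)(1+e^{x-s}).
\end{equation}
An optimal project earns at least $EP(u,1)=cp_A(1)$. If $s$ is optimal and $I_+$ is the information at $s+1$, the first form gives $P(I_+)p_A(e^{s+1})\leq P(I)p_A(e^s)$. So along optimal choices with $s\to\infty$ and $I\to\infty$,
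\begin{equation}\label{onestep}
G(I_+)-G(I)\leq\Phi(s+1)-\Phi(s)+o(1).
\end{equation}
If $s\geq s_2\geq s_1\geq\max\{0,\log l_B\}$ and $I_1$ is the information at $s_1$, the second form gives
\begin{equation}\label{far}
\frac{EP(u,e^s)}{EP(u,e^{s_1})}\leq\frac{P(m)}{P(I_1)}\cdot\frac{p_B(e^{s_2})}{p_B(e^{s_1})}.
\end{equation}

\begin{proof}[Proof of proposition \ref{overturn}]
Suppose instead that along a sequence $x\to\infty$ there are optimal $s\leq x$ with $e^s\notin N$. If $s$ is bounded above along a subsequence, these projects earn $cp_A(e^s)+o(1)$, while $l_A$ earns $cp_A(l_A)+o(1)$. This forces $e^s\to l_A$, which is excluded. So $s\to\infty$.

Since $s\leq x$, \eqref{EPform} gives $2P(I)p_A(e^s)\geq cp_A(1)$. Hence $\log P(I)\geq\Phi(s)-O(1)$ and $I\to\infty$. Also $q\leq1/2$. Far enough along the sequence we therefore have
\begin{equation}\label{chain}
G(I)\geq\Phi(s)/2\geq s/2\geq I,
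\end{equation}
so \eqref{gamma} applies. Between $s$ and $s+1$ the posterior weight on $B$ lies in $[q,3/4]$, because $e/(1+e)<3/4$. By \eqref{Iform} and \eqref{Ibounds}, $I_+-I\geq sq/4\geq I/4$. Divide \eqref{onestep} by $G(I)$, use \eqref{chain}, and pass to the limit with \eqref{ratios} and \eqref{gamma}:
\[
(5/4)^\gamma-1\leq2(e^\kappa-1).
\]
As $\gamma\geq1$ and $\kappa\leq K$, this implies $\kappa>0$ and $\gamma<\infty$. But if $\kappa>0$, then \eqref{chain} gives $\log G(I)\geq(\kappa+o(1))s\geq\kappa I$ far along the sequence, so $\gamma=\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of proposition \ref{locate}]
Throughout, $x$ is large and $s$ is optimal. By \eqref{contr} and proposition \ref{overturn}, $s>x$. Then \eqref{EPform} gives $cp_A(1)\leq2P(m)e^{-m}p_B(e^x)$, so $G(m)\geq m$. As $m$ takes all large values, \eqref{gamma} applies and $G'(I)\geq G(I)/(2I)$ for large $I$. Both $G'$ and $\sigma(x)/x$ have limits in $[1,\infty]$, so (H2) applies to them. In particular,
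\begin{equation}\label{scale}
a\,\sigma(x)\leq\sigma(2ax)\quad\text{for all }a\geq1\text{ and large }x .
\end{equation}

\emph{Lower bound.} Since $q>1/2$, \eqref{Ibounds} gives $x/3\leq I\leq2x$. Between $s$ and $s+1$ we have $q(1-q)\geq e^{x-s-1}/4$, so $I_+-I\geq e^{x-s}$. Therefore
\[
G(I_+)-G(I)\geq\tfrac12G'(I)e^{x-s}\geq\frac{G(x/3)}{8x}e^{x-s}\geq G(x/3)e^{-s}.
\]
The right side of \eqref{onestep} is at most $e^{(K+1)s}$, because $\kappa\leq K$. So $\log G(x/3)\leq(K+2)s$. With $x<s$ this gives $\sigma(x/3)\leq(K+3)s$. By \eqref{scale}, $\sigma\big(x/(6K+18)\big)\leq s$.

\emph{Upper bound.} Let $s_1=2\sigma(x+2)$ and let $I_1$ be its information. By \eqref{Ibounds}, $I_1\geq m-1$. By (H2), on $[I_1,m]$,
\[
G'\leq2\min_{[m,m+1]}G'\leq2G(m+1)\leq3\log P(x+2).
\]
Using \eqref{Ibounds} and $e^x\log P(x+2)\leq e^{s_1/2}$,
\[
G(m)-G(I_1)\leq3(s_1+1)e^{x-s_1}\log P(x+2)\leq3(s_1+1)e^{-s_1/2}\to0.
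\]
So $P(m)/P(I_1)\to1$. By \eqref{far} with $s_2=2s_1$ and by \eqref{ratios}, every project above $e^{2s_1}$ earns strictly less than $e^{s_1}$. Hence $s\leq4\sigma(x+2)\leq\sigma(16x)$, by \eqref{scale}. The constant $C=6K+18$ serves for both bounds.
\end{proof}

\subsection{Proofs for sections \ref{model} and \ref{solution}}
\begin{proof}[Proof of lemma \ref{classes}]
(1) By \eqref{Iform}, the derivative of $EP$ at $l=1$ is $c[p_A'(1)+(1-u)p_A(1)]$. It is positive if $l_A>1$. In general it vanishes for at most one belief $u^\circ$. At $u^\circ$, project $2$ beats project $1$ once the payoff at $I(u^\circ,2)>0$ is large enough, as it is for large $b$.

(2) An optimal project satisfies $\max\{p_A(l),p_B(l)\}\geq cp_A(1)/\sup P$, and the left side vanishes at $0$ and $\infty$.

(3) We adapt the construction in \citet[Lemma 4.2]{Wang2024}. For large $x$, the project $s=2(x-1)$ has $I\geq x-1$ by \eqref{Ibounds}. It earns at least $\frac12P(x-1)p_A(e^{2(x-1)})$, which tends to $\infty$. Projects that are bounded above earn bounded amounts. This gives the first limit in \eqref{contr}, and the second is its mirror image. The last claim holds because the minimum is at least $\exp(-2I-e^{2KI})$ by assumption \ref{tails}.
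\end{proof}

\begin{proof}[Proof of corollary \ref{regimes}]
For large $I$, the integrand of \eqref{test} is at most $\rho(e^I)$ in part 1, and at least $\rho(e^{aI})$ for some $a>0$ in part 2. It is at most $I^{-2}$ in part 3, and at least $\inf\rho$ in part 4. Apply theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of corollary \ref{reverse}]
Part 1 is theorem \ref{main} with $\rho(l)=k/l$, together with its mirror image. For part 2, note that $p_B'(l_A)=p_A(l_A)>0$, so $l_B>l_A>1$. For $l>1$, \eqref{drift} is increasing in $\pi(l)$. At $\pi(l)=pp_B(l)$ it is the KL-divergence between two distinct Bernoulli laws, which is positive. So $\mu(l_A)$ and $\mu(l_B)$ are positive. Bounded payoffs are flat by lemma \ref{classes}, and proposition \ref{flat} applies.
\end{proof}

\begin{proof}[Verification of example \ref{ex}]
Here $l_A=e^{0.1}$, $l_B=e^{0.2}$ and $\max p_B=e^{0.15}/4$. Assumptions \ref{basic} and \ref{tails} hold. The minimum in lemma \ref{classes}(3) is $\exp(-20I^2+O(I))$. So $P_0$ is flat and $P_1,P_2$ are steep.

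Part 1 follows from corollary \ref{reverse}, because $1-(1-p_A)^2\geq\frac74p_A$ and $e^{0.2}<\frac74$.

In parts 2 and 3, take $\delta\leq1/2$ and put $\rho(l)=\varepsilon(l)/p_B(l)$. Expanding \eqref{drift} as $l\to\infty$ gives
\begin{equation}\label{bigdrift}
\mu(l)=pp_B(l)\big[\rho(l)\log l-1+o(1)\big].
\end{equation}
When $\delta=0$, $\mu(l)$ is minus a KL-divergence, and so is negative for $l\neq1$.

In part 2, $\mu(l_A)$ and $\mu(l_B)$ are thus negative for small $\delta$, and proposition \ref{flat} settles $P_0$. The integrand of \eqref{test} is asymptotic to $\delta I^{-1/2}$ for $P_1$ and to $\delta I^{-3/2}$ for $P_2$, so theorem \ref{main} settles these. By \eqref{bigdrift}, $\mu(l)>0$ for all large $l$.

In part 3, the integrand for $P_1$ is asymptotic to $\delta/I$, so learning fails. It remains to check the drift. For $l<1$ hacking lowers it, so it is negative. For $l>1$ it increases in $\delta$. By \eqref{bigdrift} with $\delta=1/2$, it is negative beyond some $\bar l$ for all $\delta\leq1/2$. Optimal projects are bounded away from $1$, by \eqref{contr} at extreme beliefs and by compactness elsewhere. So for small $\delta$, continuity makes the drift negative at all optimal projects in $(1,\bar l\,]$ too.
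\end{proof}

\begin{proof}[Proof of proposition \ref{rate}]
For large $b$, $P$ is steep by lemma \ref{classes}. Theorem \ref{main} with $\rho(l)=k/l$, and its mirror image, give complete learning.

Fix $a>1$ and put $s_1=ax$ and $s_2=a^2x$. By \eqref{Ibounds}, $P(m)/P(I_1)=e^{b(m-I_1)}\to1$ as $x\to\infty$. Also $p_B(e^{s_2})/p_B(e^{s_1})\to0$. By \eqref{far} and proposition \ref{overturn}, optimal projects satisfy $x<s<a^2x$ for large $x$. As $a>1$ is arbitrary, $s/x\to1$.

On $H$ all late projects fail. With $y_t=-\lambda_t$, \eqref{steps} then gives $y_{t+1}-y_t=e^{-(\beta+o(1))y_t}$. So the increments of $e^{\beta'y_t}$ tend to $\infty$ if $\beta'>\beta$, and to $0$ if $0<\beta'<\beta$. Eventually $e^{\beta'y_t}\geq t$ in the first case and $e^{\beta'y_t}\leq t$ in the second. Hence $y_t/\log t\to1/\beta$.
\end{proof}

\end{document}
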